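# Exact Penalty Thresholds for Consistent Model Selection in Segmented Line Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of change-points in segmented line regression is often selected by a Schwarz type criterion that charges $d\log n$ per change-point. Kim and Kim (2016) proved consistency for $d\ge4$ when the errors are Gaussian and the mean is discontinuous, and asked how small $d$ can be. We find the exact threshold for every error distribution with finite variance $\sigma^2$, allowing $o(n)$ candidate change-points. Let $v$ be the optimal sub-Gaussian variance proxy of the errors. If the design is restricted only near the true change-points, then $d>2v/\sigma^2$ suffices, and this constant cannot be lowered. For regular designs the threshold is $v/\sigma^2$, or $4v/(3\sigma^2)$ if the mean is continuous at some change-point. Under the continuity constraint we obtain two further explicit thresholds, one for fixed and one for random designs. They differ in general, and both equal $2/3$ for Gaussian errors. If the errors are not sub-Gaussian, no value of $d$ gives consistency. For Weibull type tails we find the exact constant in a penalty of order $(\log n)^\gamma$.

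**Keywords:** Bayes Information Criterion; Segmented line regression; Minimal penalty; Sub-Gaussian errors

## 1 Introduction

An information criterion selects a model by balancing its fit against a penalty for its size. The criterion of Schwarz (1978) charges $\log n$ for each parameter. Change-point models are irregular, so counting parameters need not give the right charge, and it is natural to study the family

$$BIC_d(k)=\log(RSS_k/n)+dk\frac{\log n}{n},\qquad d>0,\tag{1}$$

where $RSS_k$ is the least residual sum of squares attainable with $k$ change-points. For changes in a Gaussian mean, Yao (1988) proved that minimizing $BIC_2$ over a bounded range is consistent.

In segmented line regression, counting parameters gives $BIC_3$ when the segments are unconstrained. It gives $BIC_2$ when they must join continuously, as in the joinpoint model of Kim et al. (2000). Liu et al. (1997) allowed non-Gaussian errors and obtained consistency with a penalty of order $(\log n)^{2+\delta_0}$. Kim and Kim (2016) proved that $d\ge4$ suffices for a discontinuous mean, Gaussian errors and a bounded range of $k$. They studied the constrained model by simulation and left the smallest consistent $d$ open. Zheng et al. (2022) proved that the penalty $(2+\delta)\log n$ is consistent for changes in mean and for continuous changes in slope. They assumed equally spaced data and Gaussian errors of known variance, and needed no bound on $k$. Do et al. (2026) treated continuous vector-valued trends with Gaussian errors and a penalty of order $(\log n)^\gamma$, $\gamma>1$.

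These results give sufficient conditions. Two other lines of work indicate what a sharp condition should involve. Shen et al. (2022) showed that estimation rates for splines change once there are enough knots to form a local bump. For lines this takes two knots without the continuity constraint and three with it. Shao (1995) found the growth rate of the largest standardized increment of a random walk. As formulated and refined by Kabluchko and Wang (2014), its two-sided version is governed by

$$v=\sup_{t\ne0}\frac{2\log Ee^{t\epsilon}}{t^2}\in[\sigma^2,\infty].$$

This paper determines the value of $d$ above which $BIC_d$ is consistent and below which it is not. The results are as follows. The constants $v_F$ and $v_R$ are defined in Section 4 and satisfy $8v/9\le v_F\le v_R\le v$.

| Model | Design | Threshold | Gaussian case |
|---|---|---|---|
| Unconstrained | least favorable | $2v/\sigma^2$ | $2$ |
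| Unconstrained, every change a jump | regular | $v/\sigma^2$ | $1$ |
| Unconstrained, some change continuous | regular | $4v/(3\sigma^2)$ | $4/3$ |
| Constrained | regular, fixed | $2v_F/(3\sigma^2)$ | $2/3$ |
| Constrained | regular, random | $2v_R/(3\sigma^2)$ | $2/3$ |

Section 2 treats the unconstrained model. Section 3 compares the usual criteria and considers heavier tails. Section 4 treats the constrained model, and Section 5 discusses what remains open.

## 2 Penalty Thresholds and Consistency: Unconstrained Model

Let $\mathcal F_k$ be the class of functions that are linear on each of at most $k+1$ intervals $[0,t_1],(t_1,t_2],\dots$ partitioning $[0,1]$. We call these intervals pieces. The observations are

$$y_i=\mu(x_i)+\epsilon_i,\qquad 0\le x_1\le\dots\le x_n\le1.\tag{2}$$

The errors are i.i.d. and independent of the design, with mean zero and variance $\sigma^2\in(0,\infty)$. The fixed function $\mu\in\mathcal F_{\kappa_0}$ has exactly $\kappa_0\ge0$ change-points $0<\tau_1<\dots<\tau_{\kappa_0}<1$. A change-point is a *jump* if $\mu$ is discontinuous there, and a *kink* otherwise.

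Inner products and norms of functions are those of their vectors of values at the design points. Let

$$RSS_k=\inf_{f\in\mathcal F_k}\|y-f\|^2,\qquad \hat\kappa=\operatorname*{argmin}_{0\le k\le K}BIC_d(k),\qquad \kappa_0\le K=o(n).$$

Statements of inconsistency assume $K\ge\kappa_0+3$. We say that *the threshold is* $d^*$ if $P(\hat\kappa=\kappa_0)\to1$ for every $d>d^*$, and $\liminf P(\hat\kappa=\kappa_0)=0$ for every $d<d^*$.

We write $\ell=\log n$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Assumption 1.** For some $\eta>0$, the intervals $[\tau_r-\eta,\tau_r+\eta]$ are disjoint subsets of $(0,1)$, and their union $U$ has the following property. W.h.p., every interval $J\subset U$ with $n|J|\ge\ell^2/4$ contains between $cn|J|$ and $Cn|J|$ design points.

This covers the two settings of Kim and Kim (2016): fixed points with spacing of order $1/n$ near each $\tau_r$, and, by Chernoff's bound, a sample whose density is positive and continuous near each $\tau_r$. We call a design *regular* if it satisfies one of the next two assumptions, in which $F$ is a distribution function with a positive continuous density $p$ on $[0,1]$.

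**Assumption 2.** The $x_i$ are the order statistics of a sample from $F$.

**Assumption 2′.** $x_i=F^{-1}(i/n)$.

For a regular design, the property in Assumption 1 holds on all of $[0,1]$, and we then take $U=[0,1]$.

Put $\psi(t)=\log Ee^{t\epsilon_1}$ and $\varphi_a(t)=\psi(t)-at^2/2$, so that $v$ is the least $a$ for which $\varphi_a\le0$. The tails of the errors are described by

$$v_\infty=\limsup_{|t|\to\infty}\frac{2\psi(t)}{t^2},\qquad \omega_\gamma=\limsup_{u\to\infty}\frac{u^2}{\{-\log P(|\epsilon_1|>u)\}^{\gamma}}\quad(\gamma\ge1).$$

Since $\psi$ is convex and $2\psi(t)/t^2\to\sigma^2$ as $t\to0$ whenever $\psi$ is finite, we have $v=\infty$ if and only if $v_\infty=\infty$. Finally, define the *gain* of a function $g$, and the largest gain with $k$ change-points, by

$$G(g)=2\langle\epsilon,g\rangle-\|g\|^2,\qquad R_k=\sup_{f\in\mathcal F_k}G(f-\mu)=\|\epsilon\|^2-RSS_k.$$

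The gain is additive over functions with disjoint supports.

**Theorem 1.** *Suppose that Assumption 1 holds and $v<\infty$. For every $d>0$, w.h.p. $BIC_d(k)>BIC_d(\kappa_0)$ for all $k<\kappa_0$.*

**Proof.** If $h$ is linear on an interval $J$, then $|h|$ is at least half its supremum on a subinterval of length $|J|/4$. Hence, w.h.p.,

$$n|J|\sup_Jh^2\le C\sum_{x_i\in J}h(x_i)^2\qquad\text{whenever }J\subset U,\ n|J|\ge\ell^2.\tag{3}$$

Suppose that $f$ has no change-point within distance $\delta$ of $\tau_r$, where $\ell^2/n\le\delta\le\eta$. On one of the two intervals of length $\delta$ adjoining $\tau_r$, the supremum of $|f-\mu|$ is at least $c$ for a jump and at least $c\delta$ for a kink. By (3),

$$\|f-\mu\|^2\ge cn\delta\ \text{ for a jump},\qquad \|f-\mu\|^2\ge cn\delta^3\ \text{ for a kink}.\tag{4}$$

If $k<\kappa_0$, this applies to every $f\in\mathcal F_k$, with $\delta=\eta$ and some $r$. Lemma A.1 in the Appendix gives $|\langle\epsilon,f-\mu\rangle|\le C\sqrt\ell\,\|f-\mu\|$ w.h.p., so $RSS_k\ge\|\epsilon\|^2+cn$. The claim follows because $RSS_{\kappa_0}\le\|\epsilon\|^2=n\sigma^2+o_p(n)$. ∎

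Over-fitting is handled by four lemmas, which are proved in the Appendix.

**Lemma 1.** *Suppose that Assumption 1 holds and $v<\infty$. For each fixed $k\ge\kappa_0$,*

$$R_k\le b(k-\kappa_0)\ell+o_p(\ell)\tag{5}$$

*with $b=2v$. For a regular design one may take $b=4v/3$, and $b=v$ if in addition $\mu$ has no kink.*

**Lemma 2.** *Suppose that Assumption 1 holds and $v<\infty$. Suppose also that (5) holds for some $b>0$ and each fixed $k\ge\kappa_0$, both for $\mu$ and for the zero mean function (for which $\kappa_0=0$).*

*(i) If $d>b/\sigma^2$, then $P(\hat\kappa=\kappa_0)\to1$.*

*(ii) If $R_{\kappa_0+s}\ge b's\ell-o_p(\ell)$ for some $s\in\{1,2,3\}$, and $d<b'/\sigma^2$, then $P(\hat\kappa=\kappa_0)\to0$. The same implication holds along any subsequence.*

**Lemma 3.** *Let $0<a<v<\infty$ and $0<w\le1$. There are constants $h\ne0$ and $\zeta<1$, and integers $L=O(\ell)$, such that for large $n$ and any set $I$ of $L$ indices,*

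$$P\{G(h1_I)\ge2aw\ell\}\ge n^{-\zeta w}.$$

**Lemma 4.** *(i) If $0<b<\omega_\gamma$, then $\limsup nP(\epsilon_1^2>b\ell^\gamma)=\infty$. Also, $\omega_1\ge2v_\infty$.*

*(ii) If $v=\infty$ and the design points are distinct, then $\liminf P(\hat\kappa=\kappa_0)=0$ for every $d$.*

**Theorem 2.** *Suppose that Assumption 1 holds and $v<\infty$. Then $P(\hat\kappa=\kappa_0)\to1$ for every $d>2v/\sigma^2$. Conversely, there is a fixed design satisfying Assumption 1, the same for all $\mu$ and all error distributions, on which $P(\hat\kappa=\kappa_0)\to0$ for every $d<2v/\sigma^2$.*

**Proof.** The first claim follows from Lemmas 1 and 2(i).

For the second, form $\lfloor n/(2\ell^4)\rfloor$ clusters of each size $L\le\ell^2$. Number all the clusters, and place the points of the $j$th at $\xi_j=n^{-2j}$. At least $n/2$ points remain, and we space them equally in $(0,1]$. Assumption 1 then holds.

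Fix $a<v$ and apply Lemma 3 with $w=1$. There are $n^{1-o(1)}$ clusters of the required size, and their errors are independent. So w.h.p. some cluster $I$, located at $\xi_j$, has $G(h1_I)\ge2a\ell$. Put

$$g(x)=h\,(x/\xi_j)\,1\{x\le\xi_j\}.$$

This function equals $h$ on $I$, and its absolute value is at most $|h|n^{-2}$ at all other design points. Since $\mu+g\in\mathcal F_{\kappa_0+1}$, we obtain $R_{\kappa_0+1}\ge2a\ell-o_p(1)$. Apply Lemma 2(ii) and let $a\uparrow v$. ∎

**Theorem 3.** *Suppose that Assumption 2 or 2′ holds. For every error distribution, the threshold is $v/\sigma^2$ if $\mu$ has no kink, and $4v/(3\sigma^2)$ if it has at least one.*

**Proof.** Lemma 4(ii) covers $v=\infty$, so let $v<\infty$. Consistency above the stated values follows from Lemmas 1 and 2(i).

Fix $a<v$ and take $w=1$ in Lemma 3. Among $\lfloor n/L\rfloor$ disjoint blocks of $L$ consecutive observations, w.h.p. some block $I$ has $G(h1_I)\ge2a\ell$. Adding $h1_I$ to $\mu$ takes two change-points, so $R_{\kappa_0+2}\ge2a\ell$ w.h.p.

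Now let $\tau$ be a kink and take $w=2/3$. The interval $(\tau,\tau+n^{-1/3})$ contains at least $cn^{2/3}/L$ disjoint blocks. W.h.p. one of them, occupying an interval $(\alpha,\beta]$, has gain at least $4a\ell/3$. Modify $\mu$ by continuing its left-hand line from $\tau$ to $\alpha$ and adding $h$ on $(\alpha,\beta]$. The result lies in $\mathcal F_{\kappa_0+1}$.

The modification on $(\tau,\alpha]$ has squared norm at most $Cn^{2/3}n^{-2/3}=C$. By Lemma A.1, its gain is at least $-C\sqrt\ell$. Thus $R_{\kappa_0+1}\ge4a\ell/3-o_p(\ell)$.

In both cases, apply Lemma 2(ii) and let $a\uparrow v$. ∎

**Remark.** For Gaussian errors, Theorem 2 replaces the condition $d\ge4$ of Kim and Kim (2016) by $d>2$, and it also allows kinks and an unbounded $K$. The clustered design shows that the $O_p(\log\log n)$ bound in their Lemma A.2 needs a condition on the design away from the change-points. We do not use that lemma.

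## 3 Comparison of Criteria: Unconstrained Model

For Gaussian, uniform and symmetric two-point errors, $v=\sigma^2$. The traditional $BIC_3$ is then consistent under Assumption 1 alone. Its over-fitting in the simulations of Kim and Kim (2016) is therefore a finite-sample effect.

On the other hand, mild departures from normality defeat even $BIC_4$. The mixture $0.95N(0,1)+0.05N(0,9)$ has $\sigma^2=1.4$ and $v=9$. Its threshold for a regular design without kinks is $45/7\approx6.43$. For Laplace or Student errors, every $BIC_d$ is inconsistent.

A penalty of larger order, as used by Liu et al. (1997), is thus necessary for errors that are not sub-Gaussian. The next result gives its exact size.

**Theorem 4.** *Suppose that the design is regular, $\mu$ has no kink and $K$ is fixed. Let $\gamma>1$ and $\omega_\gamma<\infty$. If $\log n$ in (1) is replaced by $(\log n)^\gamma$, the threshold is $\omega_\gamma/(2\sigma^2)$.*

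**Proof.** Fix $b>\omega_\gamma$. Then $E\exp\{(\epsilon_1^2/b)^{1/\gamma}\}<\infty$, so w.h.p. $\epsilon_i^2\le b\ell^\gamma$ for all $i$. Put

$$\rho=\ell^{(\gamma-1)/2},\qquad W_i=\rho^{-1}\epsilon_i1\{\epsilon_i^2\le b\ell^\gamma\},\qquad W_i^\circ=W_i-EW_i.$$

We have $W_1^2/b\le(\epsilon_1^2/b)^{1/\gamma}$ and $W_1\to0$. By dominated convergence,

$$Ee^{W_1^2/b}\to1,\qquad EW_1\to0,\qquad E\{(W_1^\circ)^2e^{|W_1^\circ|}\}\to0.$$

Use $tW_1\le bt^2/4+W_1^2/b$ for $|t|\ge1$, and Taylor's formula for $|t|\le1$. This shows that the variance proxy of $W_1^\circ$ is at most $b/2+o(1)$.

The proofs of Lemmas A.1, A.2 and 1 use only an upper bound on the variance proxy, so they apply to the errors $W_i^\circ$. Replacing $\mu$ by $\mu/\rho$ divides the bounds (4) by $\rho^2$. This multiplies the matching distances in the proof of Lemma 1 by a power of $\ell$, which is allowed in (7).

Let $m=\rho EW_1=o(1)$ and $S=\sum_i(\epsilon_i-m)^2=n\sigma^2+o_p(n)$. W.h.p. $y=m+\rho(\mu/\rho+W^\circ)$, and the shift $m$ does not affect any $RSS_k$. Therefore

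$$S\ge RSS_k\ge S-\tfrac b2(k-\kappa_0)\ell^\gamma-o_p(\ell^\gamma),\qquad\kappa_0\le k\le K.$$

For $k<\kappa_0$, the proof of Theorem 1 gives $RSS_k\ge S+cn$ w.h.p. Expanding the logarithm in the criterion proves consistency for $d>b/(2\sigma^2)$.

Conversely, $RSS_{\kappa_0+2}\le S-\max_i(\epsilon_i-m)^2$, while $RSS_{\kappa_0}=S-o_p(\ell^\gamma)$. By Lemma 4(i), for each $b'<\omega_\gamma$ this maximum exceeds $b'\ell^\gamma$ w.h.p. along a subsequence. Along it, $\kappa_0+2$ is preferred to $\kappa_0$ whenever $d<b'/(2\sigma^2)$. ∎

For Laplace errors, $\omega_2=\sigma^2/2$. The minimal charge per change-point is then $(\log n)^2/4$.

## 4 Penalty Thresholds in Constrained Model

We now require $\mu$ and all members of $\mathcal F_k$ to be continuous, and we redefine $RSS_k$, $R_k$ and $\hat\kappa$ accordingly. The proofs of Theorem 1 and of Lemmas 2 and 4 cover this model as well. The constraint can only decrease $R_k$, so $d>2v/\sigma^2$ remains sufficient under Assumption 1.

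A *triangle* is a continuous function that vanishes outside an interval, called its base, and has two linear pieces on the base. Its height may have either sign. A triangle uses three change-points and weights the errors unequally. This leads to two averaged versions of $v$:

$$v_F=\max\Big\{v_\infty,\ \sup_{t\ne0}\frac6{t^2}\int_0^1\psi(tu)\,du\Big\},$$

$$v_R=\inf\Big\{a>0:\int_0^1e^{\varphi_a(tu)}\,du\le1\text{ for all }t\Big\}.$$

Write $v_*=v_R$ under Assumption 2, and $v_*=v_F$ under Assumption 2′.

**Lemma 5.** *For every error distribution, $\max(\sigma^2,8v/9)\le v_F\le v_R\le v$. If the errors are bounded and $E\epsilon_1^3\ne0$, then $\sigma^2<v_F<v_R<v$.*

**Lemma 6.** *If the design is regular and $v<\infty$, then (5) holds in the constrained model with $b=2v_*/3$.*

**Lemma 7.** *Suppose that the design is regular, $v<\infty$ and $0<a<v_*$. Then, along a subsequence, the largest gain of a triangle is at least $2a\ell-o_p(\ell)$.*

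**Theorem 5.** *In the constrained model, for every error distribution, the threshold is $2v_R/(3\sigma^2)$ under Assumption 2 and $2v_F/(3\sigma^2)$ under Assumption 2′.*

**Proof.** If $v=\infty$, then $v_*=\infty$ by Lemma 5, and Lemma 4(ii) applies. Otherwise, Lemmas 6 and 2(i) give consistency above the stated value. Adding a triangle to $\mu$ takes three change-points. So, for each $a<v_*$, Lemma 7 gives the hypothesis of Lemma 2(ii) with $s=3$ and $b'=2a/3$. ∎

**Remark.** For Gaussian errors and a regular design, $BIC_1$, $BIC_2$ and $BIC_3$ are all consistent. For the normal mixture of Section 3, the threshold is $30/7$ and all three fail. For bounded errors with a nonzero third moment, a uniform random design needs a strictly larger penalty than an equally spaced one.

## 5 Discussion

The penalty needed for consistency is set by the cheapest way to fit a short run of unusual errors. With Gaussian errors, the best such run gains about $2\sigma^2\log n$. Fitting it takes one change-point on a sufficiently clustered design, two on a regular design, and three under the continuity constraint. Near a kink, a true change-point can be moved to serve as one of these, at the price of searching only about $n^{2/3}$ positions. For other errors, $\sigma^2$ is replaced by a constant that depends on the shape being fitted.

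We have not decided what happens when $d$ equals the threshold. The results are asymptotic, and they concern a fixed mean function and independent errors. The inconsistency proofs use segments with $O(\log n)$ observations, so imposing a minimum segment length may lower the thresholds.

## Appendix: Proofs of Lemmas

Lemmas A.1, A.2 and A.4 assume $v<\infty$. For an interval $J$, let $Q(J)$ be the squared norm of the projection of $(\epsilon_i)_{x_i\in J}$ onto the linear functions. If $g$ has pieces $J_l$, then $G(g)\le\sum_lQ(J_l)$.

**Lemma A.1.** *For disjoint intervals $J_1,\dots,J_m$ and $a>v$,*

$$E\Big[\exp\Big\{\sum_lQ(J_l)/(2a)\Big\}\,\Big|\,x\Big]\le(1-v/a)^{-m}.$$

*Moreover $R_K=o_p(n)$, and w.h.p., for every $N$ and every $g$ with $N$ linear pieces,*

$$|\langle\epsilon,g\rangle|\le\sqrt{12vN\ell}\,\|g\|.\tag{6}$$

**Proof.** We use Gaussian linearization, as in Hsu et al. (2012). Write $\sum_lQ(J_l)=\|H\epsilon\|^2$, where $H$ is a projection of rank at most $2m$. Let $\xi$ be an independent standard normal vector. Conditionally on the design,

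$$Ee^{\|H\epsilon\|^2/(2a)}=Ee^{\langle H\xi,\epsilon\rangle/\sqrt a}\le Ee^{v\|H\xi\|^2/(2a)}\le(1-v/a)^{-m}.$$

Take $a=2v$. Intervals contain at most $n^2$ different nonempty sets of design points, so w.h.p. $\max_JQ(J)\le12v\ell$. The Cauchy–Schwarz inequality gives (6).

Since $K=o(n)$, the observations can be split into at most $K+\kappa_0+1$ runs in only $e^{o(n)}$ ways. For each split the moment above is $e^{o(n)}$. A union bound gives $R_K=o_p(n)$. ∎

We say that $g$ is *concentrated at* $z$ if it has at most $N$ linear pieces, vanishes outside $U$, and satisfies

$$g(x_i)^2\le\frac{\ell^A}{1+n|x_i-z|}\qquad\text{for all }i.$$

Here $N$ and $A$ are positive constants, and the results below hold for any fixed choice of them. After enlarging these constants, the property is preserved by adding boundedly many such functions, and by moving $z$ a distance of at most $\ell^C/n$. Put

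$$\Phi_a(g)=\sum_i\varphi_a\{g(x_i)/a\},\qquad\text{so that}\qquad E[e^{G(g)/(2a)}\mid x]=e^{\Phi_a(g)}.$$

**Lemma A.2.** *Suppose that Assumption 1 holds, and fix $a>0$. Let $Z=Z_n\subset[0,1]$ be finite and nonrandom, and let $b_z$, $z\in Z$, depend only on the design. Uniformly over $z\in Z$ and over $g$ concentrated at $z$ with $\Phi_a(g)\le b_z$,*

$$G(g)\le2a\log\sum_{z'\in Z}e^{b_{z'}}+O_p(\log\ell).$$

**Proof.** For $x_i\in U$, put $e_i^2=\ell^A/(1+n|x_i-z|)$. Summing over intervals of length about $\ell^2/n$ shows that w.h.p. $\sum_ie_i^2\le\ell^{A+3}$ for all $z$.

Let $\delta=\ell^{-A-3}$. For a given $z$, divide the design points in $U$ greedily into at most $\ell^C$ consecutive cells, each of which either occupies a single location or has $\sum e_i^2\le\delta^2/(16N)$.

Given $g$ concentrated at $z$, set it to zero on every cell that meets more than one of its pieces. This changes $g$ by at most $\delta/4$ in norm. The result is linear on at most $N$ runs of cells and zero elsewhere. It therefore lies in one of $\ell^C$ subspaces of dimension at most $2N$, and its norm is at most $\ell^{(A+3)/2}$.

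Hence $\ell^C$ balls of radius $\delta/2$ cover the functions concentrated at $z$. Those satisfying $\Phi_a\le b_z$ thus have a $\delta$-net made of at most $\ell^C$ of their own members, chosen from the design alone.

Markov's inequality, applied conditionally on the design to the sum of $e^{G/(2a)}$ over all these nets, proves the bound at the net points. By (6), passing to a nearest net point changes $G$ by at most $C\sqrt\ell\,\delta+2\ell^{(A+3)/2}\delta=o(1)$. ∎

Take $a=v$ and $b_z=0$, and let $Z$ be a grid of mesh $1/n$. For any nonrandom interval of length at most $n^{w-1}\ell^C$, where $0\le w\le1$, we obtain

$$G(g)\le2vw\ell+o_p(\ell)\quad\text{uniformly over }g\text{ concentrated at some point of the interval}.\tag{7}$$

The lower bounds follow the block argument of Erdős and Rényi (1970) and rest on the next fact.

**Lemma A.3.** *Suppose that $L^{-1}\log Ee^{\theta X_L}\to\Lambda(\theta)$ for all real $\theta$, where $\Lambda$ is finite and differentiable and $\Lambda'(0)<0<\Lambda(1)$. For each $w>0$, there are $\zeta<1$ and $L=O(\ell)$ such that $P(X_L\ge w\ell)\ge n^{-\zeta w}$ for large $n$.*

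**Proof.** The convex function $\Lambda$ has a root $\theta_0\in(0,1)$, and $c_0=\Lambda'(\theta_0)>0$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $X_L/L$ satisfies the large deviation principle whose rate function is the Legendre transform of $\Lambda$. The rate at $c_0$ is $\theta_0c_0$. So, for $c\in(\theta_0c_0,c_0)$,

$$\liminf L^{-1}\log P(X_L>cL)\ge-\theta_0c_0.$$

Take $L=\lceil w\ell/c\rceil$ and $\zeta\in(\theta_0c_0/c,1)$. ∎

**Lemma A.4.** *Suppose that the design is regular and $a>v_*$. Let $T_z\ge0$ be the supremum of $\Phi_a$ over triangles with base in $[0,1]\cap[z-3\ell^2/n,z+3\ell^2/n]$. Then $\sup_zEe^{T_z}\le\ell^C$ for large $n$.*

**Proof.** Dividing a triangle by $a$ gives a triangle, so it is enough to bound $\sum_i\varphi_a(\Delta(x_i))$ over triangles $\Delta$. Let $t$ be the height of $\Delta$.

By Lemma 5, whose proof is independent of this one, $a>\max(\sigma^2,v_\infty)$. Thus $\varphi_a$ is bounded above and tends to $-\infty$ at $\pm\infty$. Convexity of $\psi$ and the bounds $0\le\psi(s)\le vs^2/2$ give

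$$|\varphi_a'(s)|\le C|s|.\tag{8}$$

On the base, $p$ is constant up to a factor $1+o(1)$, uniformly in $\Delta$. Under normalized Lebesgue measure on the base, the value of $\Delta$ is uniform between $0$ and $t$.

*Fixed design.* Let $B=n\int_{\rm base}p$. For a nonnegative unimodal function $h$, we have $|\sum_ih(x_i)-n\int hp|\le2\max h$. Applying this to $\psi(\Delta)$ and $\Delta^2$ gives

$$\sum_i\varphi_a(\Delta(x_i))\le\{v_F-a+o(1)\}Bt^2/6+(v+a)t^2.$$

This is nonpositive when $B$ exceeds some constant $B_0$. Otherwise the base contains at most $B_0+1$ design points, each contributing at most $\sup\varphi_a$. So $T_z\le C$.

*Random design.* The function $t\mapsto\int_0^1(1-e^{\varphi_a(tu)})\,du$ is continuous, and it is positive for $t\ne0$ because $a>v_R$. It is asymptotic to $(a-\sigma^2)t^2/6$ at zero and tends to $1$ at infinity. It is therefore at least $c\min(t^2,1)$. Also $|1-e^{\varphi_a(tu)}|\le C\min(t^2,1)$ for $0\le u\le1$. The variation of $p$ can thus be absorbed, and for large $n$,

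$$\int(e^{\varphi_a(\Delta)}-1)\,p\le0.\tag{9}$$

This holds for all bases of length $O(\ell^2/n)$, including when the apex lies at an end of the base.

Round the three knots of $\Delta$ to multiples of $1/(n\lceil\ell^{12}\rceil)$. Round its height to a multiple of $\ell^{-12}$ if $|t|\le\ell^4$, and replace the height by zero otherwise. Call the result $\tilde\Delta$, and let $V$ be the set of points within $2/n$ of a rounded knot.

Outside $V$ and the rounded base, both functions vanish. On the part of the rounded base outside $V$,

$$\varphi_a(\Delta)\le\varphi_a(\tilde\Delta)+C\ell^{-4}.$$

For $|t|\le\ell^4$, this follows from (8) and $|\Delta-\tilde\Delta|\le C\ell^{-8}$. For $|t|>\ell^4$, it holds because $|\Delta|\ge\ell^2/6$ there, which makes $\varphi_a(\Delta)$ negative. On $V$, bound $\varphi_a(\Delta)$ by $\sup\varphi_a$.

Thus $\varphi_a(\Delta)$ is dominated by one of $\ell^C$ nonrandom functions $h$. By (9) and $|V|\le12/n$, each of them satisfies $n\int(e^h-1)p\le C$. Consequently

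$$Ee^{\sum_ih(x_i)}=\Big\{1+\int(e^h-1)p\Big\}^n\le e^C.$$

Summing over $h$ completes the proof. ∎

### Proof of Lemma 1

We begin by refining the fitted partition at the true change-points, a device used by Yao (1988) and Kim and Kim (2016).

Only functions $g=f-\mu$ with $G(g)\ge0$ matter. By (6), they satisfy $\|g\|^2\le C\ell$. By (4), $f$ then has a change-point within $\ell^2/n$ of each jump and within $\ell n^{-1/3}$ of each kink. For each $\tau_r$, choose a nearest change-point of $f$ and call it *matched*. It lies in a nonrandom interval to which (7) applies, with $w=0$ for a jump and $w=2/3$ for a kink.

Call the points $0$, $1$, $\tau_r$ and $\tau_r\pm\eta$ *anchors*, and call the interval between two successive anchors a *stretch*. Consider a stretch with ends $t_0,t_{m+1}$, and let $t_1,\dots,t_m$ be the change-points of $f$ in its interior. Number these points monotonically, in such a direction that if one end is a true change-point, it is $t_{m+1}$. Then only $t_m$ can be matched.

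Let $m'$ be the number of unmatched points among $t_1,\dots,t_m$. The sum of $m'$ over all stretches is at most $k-\kappa_0$. So it suffices to bound the gain on each stretch by $bm'\ell+o_p(\ell)$.

*Stretches outside $U$.* Here $m'=m$, and the observations can be split in at most $(n+1)^m$ ways. For every $a>v$, Lemma A.1 and a union bound show that the gain is at most $2am\ell+O_p(1)$. This gives $b=2v$.

*Stretches inside $U$.* Let $J_l$ be the piece between $t_l$ and $t_{l+1}$. The function $g1_{J_l}$ is concentrated at both ends of $J_l$. This follows from (3) if $n|J_l|\ge\ell^2$, and from $g(x_i)^2\le C\ell$ otherwise.

By (7), the pieces $J_0$ and $J_m$ contribute at most $o_p(\ell)$, since each ends at an anchor. Any single piece, or any two adjacent pieces together, contributes at most $2v\ell+o_p(\ell)$. Pair the pieces $J_1,\dots,J_{m-1}$ in order. Up to $o_p(\ell)$, the gain is bounded as follows.

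- If $m'=m$, the bound is $2v\lfloor m/2\rfloor\ell\le vm'\ell$.
- If $t_m$ is matched and $m$ is odd, the bound is $vm'\ell$.
- If $t_m$ is matched and $m$ is even, the unpaired piece $J_{m-1}$ ends at $t_m$. The bound is $(m-2+2w)v\ell\le\max(1,2w)\,vm'\ell$.

For a regular design, every stretch lies inside $U$. This proves all three claims. ∎

### Proof of Lemma 2

(i) Let $R_k^0$ denote $R_k$ for the zero mean function, and fix $b_1\in(b,d\sigma^2)$. For $f\in\mathcal F_k$, divide the pieces of $f-\mu$ into at most $(k+\kappa_0)/N+1$ runs of at most $N$ pieces.

The restriction of $f-\mu$ to a run agrees on the design with a member of $\mathcal F_{N+3}$. In the constrained model, this is arranged by using two extra knots at each end to reach zero before the next design point. Hence, simultaneously for all $k$,

$$R_k\le\{(k+\kappa_0)/N+1\}R^0_{N+3}.$$

Choose $N$ with $b(N+4)/N<b_1$. W.h.p. $R^0_{N+3}\le b(N+4)\ell$, and then $R_k\le b_1(k-\kappa_0)\ell$ for all $k$ above some constant. By (5), the same bound holds w.h.p. for the finitely many remaining $k>\kappa_0$.

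Lemma A.1 gives $RSS_K=n\sigma^2+o_p(n)$, and $RSS_{\kappa_0}-RSS_k\le R_k$. So w.h.p., for all $\kappa_0<k\le K$,

$$n\{BIC_d(k)-BIC_d(\kappa_0)\}\ge-\frac{nR_k}{RSS_K}+d(k-\kappa_0)\ell>0.$$

Theorem 1 excludes $k<\kappa_0$.

(ii) Since $RSS_{\kappa_0}\le\|\epsilon\|^2$,

$$n\{BIC_d(\kappa_0+s)-BIC_d(\kappa_0)\}\le-\frac{n(R_{\kappa_0+s}-R_{\kappa_0})}{\|\epsilon\|^2}+ds\ell.\tag{10}$$

By (5), $R_{\kappa_0}=o_p(\ell)$, so the right side is negative w.h.p. ∎

### Proof of Lemma 3

Choose $t$ with $\varphi_a(t)>0$, and put $h=at$. Then

$$X_L=G(h1_I)/(2a)=\sum_{i\in I}(t\epsilon_i-at^2/2)$$

satisfies the conditions of Lemma A.3, with $\Lambda(\theta)=\psi(\theta t)-\theta at^2/2$. ∎

### Proof of Lemma 4

(i) Take $b<b'<\omega_\gamma$. There are $u_j\to\infty$ with $P(|\epsilon_1|>u_j)\ge\exp\{-(u_j^2/b')^{1/\gamma}\}$. The first claim follows by taking $n_j=\lfloor\exp\{(u_j^2/b)^{1/\gamma}\}\rfloor$.

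If $b>\omega_1$, then $Ee^{\epsilon_1^2/b}<\infty$. The inequality $t\epsilon_1\le bt^2/4+\epsilon_1^2/b$ then gives $v_\infty\le b/2$, which proves the second claim.

(ii) Here $\omega_1=\infty$. Fix any $b>0$, put $u=\sqrt{b\ell}$, and pass to a subsequence on which $nP(|\epsilon_1|>u)\to\infty$. Divide the observations into consecutive triples. Call a triple good if its middle error exceeds $u$ in absolute value and its outer errors are at most $u/4$ in absolute value. W.h.p. there are more than $2\kappa_0$ good triples.

On this event, for every $f\in\mathcal F_{\kappa_0}$, the function $f-\mu$ is linear across some good triple. If both outer residuals of that triple are at most $u/4$ in absolute value, then $|f-\mu|\le u/2$ at all three points. The middle residual then exceeds $u/2$ in absolute value. So in every case some residual exceeds $u/4$ in absolute value.

Three further change-points remove that residual without changing the others. Thus $R_{\kappa_0+3}-R_{\kappa_0}\ge b\ell/16$. Take $b>48d\sigma^2$ and use (10), which holds for every error distribution. ∎

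### Proof of Lemma 5

If $v=\infty$, then $v_\infty=\infty$, and it is enough to prove $v_F\le v_R$ as below. Clearly $v_R\le v$, and letting $t\to0$ gives $v_F\ge\sigma^2$.

Let $a>v_R$. Jensen's inequality gives $\int_0^1\varphi_a(tu)\,du\le0$ for all $t$, so the supremum in the definition of $v_F$ is at most $a$. Suppose that $a<v_\infty$. Since $\psi$ is monotone on each half-line, there are arbitrarily large $|t|$ for which $\varphi_a\ge ct^2$ on the unit interval just beyond $t$. This contradicts the inequality defining $v_R$. Hence $v_F\le v_R$.

The bound $v_F\ge8v/9$ is immediate if $v=\max(\sigma^2,v_\infty)$. Otherwise the supremum defining $v$ is attained at some $t_0\ne0$, where $\psi(t_0)=vt_0^2/2$ and $\psi'(t_0)=vt_0$. Since $\psi$ is convex and nonnegative, $\psi(t_0s)\ge vt_0^2(s-\frac12)^+$. Taking $t=3t_0/2$ gives

$$v_F\ge\frac83\,v\int_0^1\Big(\frac{3u}2-\frac12\Big)^+du=\frac{8v}9.$$

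Now let the errors be bounded, with $E\epsilon_1^3\ne0$. The function $6t^{-2}\int_0^1\psi(tu)\,du$ tends to zero at infinity and equals $\sigma^2+tE\epsilon_1^3/4+O(t^2)$ near zero. So $v_F>\sigma^2$, and the supremum is attained at some $t\ne0$. At this $t$, Jensen's inequality is strict, and $\int_0^1e^{\varphi_a(tu)}du>1$ for $a=v_F$ and for slightly larger $a$. Thus $v_R>v_F$.

Finally, there are $c,\delta,T>0$ such that, for all $a<v$ sufficiently close to $v$:

- $\varphi_a(s)\le-cs^2$ for $|s|\le\delta$;
- $\varphi_a(s)\le(v-a)T^2/2$ for $\delta\le|s|\le T$;
- $\varphi_a(s)\le0$ for $|s|\ge T$.

For $v-a$ small enough, these bounds give $\int_0^1(e^{\varphi_a(tu)}-1)\,du\le0$ for all $t$. Hence $v_R<v$. ∎

### Proof of Lemma 6

Fix $a>v_*$ and put $\lambda=2a\ell/3$. By Lemma 5, $a>\sigma^2$ and $v\le9a/8$. We keep the anchors, stretches and matched points from the proof of Lemma 1, together with the bound $\|g\|^2\le C\ell$. We show that the gain is at most $\lambda$ per unmatched change-point. Throughout, gains are bounded up to a uniform $o_p(\ell)$.

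*Step 1: dividing $g$ among the nodes.* Call the anchors and the change-points of $f$ *nodes*. For a node $t$, let $M(t)$ be $n$ times the length of the longest piece adjoining it. Assign each piece to its end with the smaller value of $M$, breaking ties arbitrarily. Let $g_t$ be the restriction of $g$ to the pieces assigned to $t$, so that $G(g)=\sum_tG(g_t)$.

By (3) and continuity, $g(t)^2\le C\ell/M(t)$ whenever $M(t)\ge\ell^2$. Applying this at both ends of each piece assigned to $t$ gives

$$\sup g_t^2\le C\ell/M(t)\qquad\text{if }M(t)\ge\ell^2.\tag{11}$$

In all cases $g_t(x_i)^2\le C\ell$. The support of $g_t$ and the neighboring nodes lie within $M(t)/n$ of $t$. Hence $g_t$ is concentrated at $t$ and also at each neighbor of $t$.

*Step 2: bounds for groups.* Identify a group of consecutive nodes with the sum of their functions $g_t$. By (7):

(a) A group concentrated at some point gains at most $2v\ell<4\lambda$. If that point is matched, it gains at most $4v\ell/3<3\lambda$. If that point is an anchor, it gains nothing.

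Call a node *tight* if $M(t)\le\ell^8$, and call two neighboring tight nodes a *tight pair*. Call a group *light* if it consists of at most three nodes interior to a stretch, none of which belongs to a tight pair. We claim:

(b) A light group gains at most $3\lambda$. If it is a single node adjacent to a matched point, it gains at most $2\lambda$.

To prove (b), choose a center that is equal or adjacent to every node of the group. In the second case, choose the matched point. The group is concentrated at the multiple $z$ of $1/n$ nearest to the center.

If $M(t)\ge\ell^2$, then $g_t$ is uniformly small by (11). Since $a>\sigma^2$, it follows that $\Phi_a(g_t)\le0$.

A node between two tight nodes is itself tight. So a light group has at most one node $t$ with $M(t)<\ell^2$. The neighbors of such a node are not tight. Both adjoining pieces are therefore assigned to $t$, and $|g|\le C\ell^{-7/2}$ at the two neighbors.

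Thus $g_t$ differs by at most $C\ell^{-7/2}$ from the triangle on these two pieces with height $g(t)$. Its base lies within $3\ell^2/n$ of $z$ and contains at most $C\ell^2$ design points, at which $|g|\le C\sqrt\ell$. By (8), the values of $\Phi_a$ for $g_t$ and for the triangle differ by at most $C/\ell$.

The group therefore satisfies $\Phi_a\le T_z+1$. Apply Lemma A.2 with $b_z=T_z+1$. By Lemma A.4,

$$\log\sum_{z\in Z}e^{b_z}\le\log|Z|+O_p(\log\ell).$$

We may take $|Z|=n+1$ in general, and $|Z|\le Cn^{2/3}\ell$ when the center is matched. This proves (b).

*Step 3: grouping the nodes of a stretch.* Let the nodes be $t_0,\dots,t_{m+1}$, numbered as in the proof of Lemma 1. To *extend* a group means to keep adding the next node for as long as it forms a tight pair with the node just included.

Form a first group by extending $\{t_0,t_1\}$ forward, and a last group by extending $\{t_{m+1},t_m\}$ backward. Every node added in this way is within $C\ell^8/n$ of the corresponding anchor. So each $g_t$ in these two groups is concentrated at an anchor and gains nothing. If the two groups contain all the nodes, we are done.

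Otherwise they are disjoint, and together they contain $s\ge1$ unmatched change-points. Moreover, $s=1$ only if $t_m$ is matched and the last group is $\{t_m,t_{m+1}\}$. Process the nodes between them in order, as follows.

- If the next three nodes form a light group, remove them. They gain at most $3\lambda$ by (b).
- If they do not, and at least four nodes remain, remove the next four together with their extension.

No cut made in this process separates a tight pair. In the second case, therefore, the four nodes contain a tight pair. The second or third of them is then tight, so these two nodes are within $\ell^8/n$ of each other. Any node added by extension is within $C\ell^8/n$ of the third. By Step 1, the whole group is concentrated at its second node, and it gains at most $4\lambda$ by (a).

Every removed group thus gains at most $\lambda$ per node. The process leaves $q\le3$ nodes. If $q\ge1$, they form a group concentrated at one point, and we check that it gains at most $(q+s)\lambda$.

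- If $q+s\ge4$, use (a).
- If $(q,s)=(1,2)$, the group is light and gains at most $3\lambda$.
- If $(q,s)=(1,1)$, the group is the light group $\{t_{m-1}\}$, adjacent to the matched point. It gains at most $2\lambda$.
- If $(q,s)=(2,1)$, the group is $\{t_{m-2},t_{m-1}\}$. Either it is light, or it is a tight pair and is concentrated at the matched point $t_m$. In both cases it gains at most $3\lambda$.

The total for the stretch is at most $m'\lambda$. Sum over the stretches and let $a\downarrow v_*$. ∎

### Proof of Lemma 7

If $a<v_\infty$, Lemma 4(i) shows that $\max_i\epsilon_i^2\ge2a\ell$ w.h.p. along a subsequence. A triangle of height $\epsilon_i$ at $x_i$, whose base contains no other design point, has gain $\epsilon_i^2$. This proves the claim in that case.

Otherwise, the definition of $v_*$ provides a $t$ such that $\int_0^1\varphi_a(tu)\,du>0$ under Assumption 2′, or $\int_0^1e^{\varphi_a(tu)}\,du>1$ under Assumption 2.

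Represent the design as $x_i=F^{-1}(s_i/S)$. Under Assumption 2′, take $s_i=i$ and $S=n$. Under Assumption 2, let the $s_i$ be the points of a unit-rate Poisson process and take $S=s_{n+1}$. Extend the errors to an infinite i.i.d. sequence. With $D(u)=(1-|2u-1|)^+$, put

$$X_L=\sum_i\{tD(s_i/L)\epsilon_i-at^2D(s_i/L)^2/2\}.$$

Riemann sums in the fixed case, and the exponential formula for a Poisson process in the random case, show that $L^{-1}\log Ee^{\theta X_L}$ converges to

$$\int_0^1\Big\{\psi(\theta tu)-\frac{\theta at^2u^2}2\Big\}du\qquad\text{and}\qquad\int_0^1\Big\{e^{\psi(\theta tu)-\theta at^2u^2/2}-1\Big\}du,$$

respectively. Each limit is finite and differentiable, has derivative $-at^2/6$ at $\theta=0$, and is positive at $\theta=1$. Apply Lemma A.3 with $w=1$.

The translates of $X_L$ to the windows $(jL,(j+1)L]\subset(0,n/2]$ are independent copies of it, and w.h.p. they involve only indices $i\le n$. So w.h.p. one of them is at least $\ell$.

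For that window, take the triangle of height $at$ whose knots are the images of the ends and the midpoint of the window under $s\mapsto F^{-1}(s/S)$. Since $p$ is positive and uniformly continuous, the value of this triangle at each $x_i$ in its base is $at\,D(s_i/L-j)+o(1)$, uniformly in $i$ and $j$.

Chernoff's bound and a union bound show that the largest sum of $1+|\epsilon_i|$ over a window is $O_p(\ell)$. The gain of the triangle is therefore at least $2a\ell-o_p(\ell)$. ∎
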